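# ON THE GREATEST SPEED OF THE OPTIMUM IN THE DYNAMIC KIEFER-WOLFOWITZ PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Dupač [6, Theorem 3] considered a regression function of unknown but fixed shape, whose maximum $\theta_n$ moves with time. Two noisy values are observed at each instant, and the current position is then estimated. He proved convergence in the mean under the condition

$$\theta_{n+1}-(1+n^{-1})\theta_n=O(n^{-\omega}),\qquad \omega>\tfrac35. \tag{1}$$

We determine how far (1) can be relaxed when all procedures are admitted. One might expect the limit to be $\omega=0$, where the unpredictable part of a step ceases to tend to zero. In fact it is $\omega=-1$.

Let the maximum make arbitrary jumps of length at most $\delta_n$, where $\delta_n$ is a known, positive, nondecreasing sequence. The path is unknown but non-random. The constants bounding the function and the noise are known, and the procedure may be randomized.

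In Sections 3 and 4 we take $\delta_n=Dn^\kappa$, $0<\kappa<1$, in one dimension with two observations per instant. The observations must be made within root mean square distance $O(n^\rho)$ of the maximum, which forces $\rho\ge\kappa$. Under Dupač's conditions on the function, with a bound on its height, and for errors of bounded variance, the minimax mean square error has the exact order

$$n^{-2\rho}+n^{-4(1-\kappa)/7}.$$

It tends to zero even when $\rho=\kappa$, that is, when the observations are no more distant than the jumps make unavoidable. The result is proved for every integer order of smoothness $\beta\ge3$.

In Section 5 we allow any dimension $d$, any number $m$ of simultaneous observations and any nondecreasing $\delta_n$. The errors are normal and the points of observation are unrestricted. The maximum can be followed, in the sense of convergence in probability,

- never, if $m<d$;
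- exactly when $\sum\delta_n^{-d}=\infty$, if $m\ge\max(d,2)$;
- exactly when $\sum\delta_n^{-3}=\infty$, if $m=d=1$.

The exponent 3 comes from two functions whose level sets have equal lengths but different centres.

Later work has enlarged the class of admissible trends (Ruppert [15]) or has bounded the error or the regret in terms of the drift (Belitser and Serra [2], Besbes, Gur and Zeevi [3], Cutler, Drusvyatskiy and Harchaoui [4], Granichin and Amelina [8], Khodadadian [10]). Matching lower bounds appear in [3] and [10]. These guarantees tend to zero only when the unmodelled drift per step does so, at least on average. For *predicting* the optimum such a restriction is inevitable. Dupač's scheme, however, estimates $\theta_n$ *after* the observations of time $n$, and the shape in his model is fixed. Our results rest on these two features. I know of no earlier consistency theorem for this problem with unknown shape and arbitrary non-vanishing jumps.

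Several ingredients are borrowed. Distant observations are known to be useful for quadratic functions (Shamir [16]). Joint estimation of a shape and its shifts goes back to Lawton, Sylvestre and Maggio [11], where each shifted curve is observed at many points. The exponent $4/7$ is that of locating a fixed maximum under passive design (Tsybakov [17]; see also [1]), and we use the corresponding two-hypothesis argument and the kernels of Polyak and Tsybakov [14]. We also use direct search [9], the representation of an inverse function by the measure of a level set [5], and exponential weights as in Pincus [13].

Two standard results will be needed.

**Lemma A** (Freedman [7]). *If $X_1,\dots,X_l$ are martingale differences with $|X_i|\le c$ and conditional variances at most $v$, then for $x>0$*
$$P\big(|l^{-1}\textstyle\sum X_i|\ge x\big)\le 2\exp\{-lx^2/(2v+cx)\}.$$

**Lemma B** (see [12] and [18, Chapter 2]). *Let two laws have affinity $A=\int(dP\,dQ)^{1/2}$ and Kullback-Leibler divergence $I$. The error probabilities of any test between them have sum at least $A^2/2$, and $A^2\ge e^{-I}$.*

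The letter $K$ stands for positive constants which may change from line to line. They depend on the parameters of the problem, but not on the time, the unknown function, the path or the error laws.

**2. The problem and a rough method.** Fix an integer $\beta\ge3$ and constants $0<K_0<K_1$, $K_2>0$, $\sigma>0$. Let $\mathcal M$ consist of the $\beta$ times differentiable functions on $\mathbb R^d$ whose partial derivatives of order $\beta$ are bounded by $K_2$ and for which

$$\langle\nabla M(u),u\rangle\le-K_0|u|^2,\qquad |\nabla M(u)|\le K_1|u|,\qquad |M(0)|\le K_2. \tag{2}$$

For $d=1$, $\beta=3$, these are the conditions of [6, Theorem 3] together with a bound on the height. A *path* is a non-random sequence with

$$\theta_0=0,\qquad |\theta_n-\theta_{n-1}|\le\delta_n. \tag{3}$$

For $\kappa>0$, the relation $\theta_n-\theta_{n-1}=O(n^\kappa)$ is equivalent to the relation in (1) with $\omega=-\kappa$, because each implies $\theta_n=O(n^{1+\kappa})$.

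At time $n$ a *procedure* chooses $m$ points simultaneously. At each chosen point $x$ it observes $M(x-\theta_n)+\xi$, and it then announces $\hat\theta_n$. Given the past and the points, the errors $\xi$ are independent, with mean zero and variance at most $\sigma^2$. The law of each may depend on the past and on its own point only. *Normal errors* means independent $N(0,\sigma^2)$ errors. We write $E_n$ for expectation given everything that happened before time $n$.

We first locate $\theta_n$ to within the order of one jump. Let $\Gamma$ be a finite set of unit vectors such that every unit vector is within $\frac12(K_0/K_1)^{3/2}$ of $\Gamma$. For $d=1$, take $\Gamma=\{-1,1\}$. From some instant on, divide time into cycles of $q\ge|\Gamma|$ instants. Let $\Delta_i$ be nondecreasing, with $\Delta_i\ge\delta_n$ throughout the $i$th cycle.

Put $p^{(1)}=0$. During the first $|\Gamma|$ instants of cycle $i$, observe at the points $p^{(i)}+L\Delta_ie$, $e\in\Gamma$, one per instant. Let $p^{(i+1)}$ be a point that gave the largest observation.

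**Lemma 1.** *There are constants $L$, $\Delta_*\ge3$ and $K_3\ge1$ with the following property. If $\Delta_1\ge\Delta_*$, then*

$$P(|p^{(i)}-\theta_n|>K_3t\Delta_i)\le5\Delta_i^{-t} \tag{4}$$

*for all $t\ge1$, $i\ge i_0$ and $n$ in cycle $i$. The index $i_0$ does not depend on $t$, $M$, the path or the error laws.*

PROOF. Put $V=(M(0)-M)^{1/2}$. By (2),
$$(K_0/2)^{1/2}|u|\le V(u)\le(K_1/2)^{1/2}|u|.$$
Hence $V$ has Lipschitz constant $A=K_1(2K_0)^{-1/2}$ and radial derivative at least $a=K_0(2K_1)^{-1/2}$. If $|z|\ge c$, choose $e\in\Gamma$ within $a/(2A)$ of $-z/|z|$. If $|z|<c$, choose any $e$. This gives

$$\min_{e\in\Gamma}V(z+ce)\le\max\{V(z)-ac/2,\ 2Ac\}.$$

Let $V_i=V(p^{(i)}-\theta)$, where $\theta$ is the position just before cycle $i$. Take $aL/2=2Aq+2$ and $C=2AL+2Aq+1$.

Suppose that the $|\Gamma|$ errors used in cycle $i$ are all at most $\Delta_i^2/2$ in modulus. The value of $V$ underlying the selected observation then exceeds the least of these values by at most $\Delta_i$. The maximum moves by at most $q\Delta_i$ during the cycle, so
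$$V_{i+1}\le\max(V_i-\Delta_i,\ C\Delta_i).$$
The supposition fails with conditional probability at most $4|\Gamma|\sigma^2\Delta_i^{-4}$, and in every case $V_{i+1}\le V_i+(C-1)\Delta_i$.

Thus $X_i=(V_i-C\Delta_i)^+$ satisfies $X_{i+1}\le(X_i-\Delta_i)^+$, with $C\Delta_i$ added in case of failure. Put $\Phi_i=\Delta_i^{X_i/(C\Delta_i)}$. Since $x^{-1}\log x$ decreases for $x\ge3$,

$$E\Phi_{i+1}\le(1+4|\Gamma|\sigma^2\Delta_i^{-3})(1+\Delta_i^{-1/C}E\Phi_i)\le2+\tfrac12E\Phi_i,$$

provided $\Delta_*$ is large. By (3), $\Phi_1$ has a known bound, so $E\Phi_i\le5$ for $i\ge i_0$. Markov's inequality gives $P(X_i>Ct\Delta_i)\le5\Delta_i^{-t}$, which implies (4). ∎

**3. The calibrated method.** Let $d=1$, $m=2$, $\delta_n=Dn^\kappa$, $0<\kappa<1$ and $\rho\ge\kappa$. Put

$$\nu=2(\beta-1)(1-\kappa)/(2\beta+1).$$

Run the rough method from time 1, with $q=4$ and $\Delta_i=\max(\Delta_*,\delta_{4i})$. Write $p_n=p^{(i)}$ for $n$ in cycle $i$. Fix integers $Q$ and $r$ with $Q^\kappa\ge4$ and $r>1+2\kappa/(1-\kappa)$. Block $j$ consists of the cycles $Q^j\le i<Q^{j+1}$. By (4) with $t=10/\kappa$, there is $K_4\ge1$ such that, in block $j$,

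$$P(|p_n-\theta_n|>w_j)\le KQ^{-10j},\qquad w_j=K_4Q^{j\kappa}. \tag{5}$$

Put $R_j=10K_4Q^{j\rho}$. Within block $j$ we drop the index $j$, mark quantities of block $j+1$ by a subscript $+$, and write $N=Q^j$, $W=8w_+$. Note that $R\ge10w$ and $w_+\ge4w$.

Each block inherits a *table* $f:\mathbb Z\to[-3w,3w]$ and a number $B$. At every instant the first observation, $y_n$, is made at $p_n-R$, and we put

$$t_n=p_n-f(\lfloor y_n\rfloor),\qquad \hat\theta_n=t_n+B. \tag{6}$$

The second observation, $y_n^*$, serves the rough method at the first two instants of each cycle. At the third and fourth instants it serves to construct $f_+$ and $B_+$. For this purpose draw $U_n$ uniformly from $[-4w_+,4w_+]$, and put $v_n=U_n+p_n-t_n$.

*Third instants.* Observe at $p_n-R_++U_n$. From these instants form $r$ consecutive runs of length $l=\lfloor N/r\rfloor$. Starting with $g_0=0$, put

$$g_{k+1}(y)=\Pi\Big[g_k(y)+\frac Wl\sum_{n\in\text{run }k+1}\big(1\{y_n^*<y\}-1\{v_n<g_k(y)\}\big)\Big], \tag{7}$$

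where $\Pi$ projects onto $[-3w_+,3w_+]$. Take $f_+=g_r$.

*Fourth instants.* Observe at $p_n+U_n$. Over the first $\lfloor N/2\rfloor$ of these instants, count

$$T(k)=\#\{n:\ |v_n-k|\le1,\ y_n^*\ge-K_5\}$$

for the integers $|k|\le2w$. Let $k^*$ maximize $T$. Starting with $B^{(1)}=k^*$, use the next $\lfloor N/2\rfloor$ of these instants, one for each $i$, in the recursion

$$B^{(i+1)}=\Pi^*\Big[B^{(i)}+\frac{2\gamma_i}{K_0(i+1)}\Big],\qquad \gamma_i=\frac W{h^2}\,\psi\Big(\frac{v_n-B^{(i)}}h\Big)y_n^*. \tag{8}$$

Its last value is $B_+$. Here $\Pi^*$ projects onto $[k^*-K_6,k^*+K_6]$, and $h=(W/N)^{1/(2\beta+1)}$. The bounded kernel $\psi$ vanishes outside $[-1,1]$, has first moment 1, and has vanishing moments of orders $0,2,3,\dots,\beta-1$. The constants $K_5$, $K_6$ are chosen below. In the first few blocks, until all these runs are non-empty, take $f=0$ and $B=0$.

The idea is that the steep flank of $M$ can serve as a measuring scale. Once the scale is graduated by the table, $t_n$ gives $\theta_n$ up to an additive constant. The position of the second observation on the curve is then known in retrospect. Such observations graduate the next scale through (7) and determine the constant through (8). In (7) the reading errors affect all entries alike, to first order, so they change only the constant and do not accumulate.

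**Theorem 1.** *Let $d=1$, $m=2$, $\delta_n=Dn^\kappa$, $0<\kappa<1$ and $\rho\ge\kappa$. Uniformly in $M\in\mathcal M$, in the path and in the error laws, both points $x$ used by the calibrated method at time $n$ satisfy*

$$E(x-\theta_n)^2=O(n^{2\rho}), \tag{9}$$

*and*

$$E(\hat\theta_n-\theta_n)^2=O(n^{-2\rho}+n^{-\nu}). \tag{10}$$

PROOF. We always have $|p_n|+|\theta_n|+|\hat\theta_n|\le Kn^2$. Hence (5) gives (9), and events of probability $O(n^{-9})$ may be neglected in proving (10). It suffices to consider late blocks.

Let the instant in (10) lie in block $J$. In blocks $J-r-1,\dots,J$, replace $p_n$ by its projection onto $[\theta_n-w,\theta_n+w]$, everywhere except in the rough method itself. The original and modified processes can be coupled to agree until a projection first has an effect. By (5), they differ with probability $O(Q^{-9J})$. We may therefore assume that $|p_n-\theta_n|\le w$ in these blocks.

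Let $G$ be the inverse of $M$ on $(-\infty,0]$. Put $H=G+R$, and let $Y$ be the set of integers $y\le M(0)$ with $|H(y)|\le2w$. Call the table *$(b,s)$-accurate* if

$$|b|\le w,\qquad |f(y)-H(y)+b|\le s\quad\text{for all }y\in Y.$$

Every table is $(0,5w)$-accurate. In parts (a)–(c) we condition on the past at the beginning of a block whose table is $(b,s)$-accurate.

(a) *The readings.* Put $e_n=t_n-\theta_n-b$. Then $|t_n-\theta_n|\le4w$ and $|e_n|\le5w$. By (2),

$$M'(u)\ge K_0R/2\qquad\text{for }|u+R|\le5w. \tag{11}$$

Let $\xi$ be the error in $y_n$. If $1+|\xi|\le K_0Rw/2$, then (11) shows that $\lfloor y_n\rfloor\in Y$ and that $H(\lfloor y_n\rfloor)$ is within $2(1+|\xi|)/(K_0R)$ of $p_n-\theta_n$. Otherwise $5w\le10(1+|\xi|)/(K_0R)$. In both cases
$$|e_n|\le s+\min\{5w,\ K(1+|\xi|)/R\}.$$
Since $w\le R$, it follows that

$$E_ne_n^2\le K(s^2+R^{-2}),\qquad E_ne_n^4\le K(s^4+1). \tag{12}$$

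At third and fourth instants, $U_n$ is independent of $y_n$ given the past, and $|p_n-t_n|\le w_+$. Therefore, *given the past and $e_n$, the variable $v_n$ is uniform on an interval of length $W$ containing $[-3w_+,3w_+]$.*

(b) *The new table.* Put $\eta=N^{-(1-\kappa)/2}\log N$. We show that, except with probability $O(N^{-10})$, the table $f_+$ is $(b_+,s_+)$-accurate, where

$$s_+\le K\{R^{-1}+\eta(s+1)\},\qquad |b_+-b|\le K(s+R^{-1}). \tag{13}$$

Fix $y\in Y_+$ and an instant $n$ of run $k+1$. Apart from its error, $y_n^*$ equals $M(-R_++v_n+b+e_n)$. This is less than $y$ exactly when $v_n<a_n$, where
$$a_n=H_+(y)-b-e_n\in[-3w_+,3w_+].$$
Apply Chebyshev's inequality and (11) for block $j+1$. Given the past, $e_n$ and $v_n$, the indicators $1\{y_n^*<y\}$ and $1\{v_n<a_n\}$ differ with probability at most
$$\min\{1,\ KR^{-2}(v_n-a_n)^{-2}\}.$$
The integral of this bound with respect to $v_n$ is at most $K/R$.

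Put $\zeta_n=W(1\{y_n^*<y\}-1\{v_n<g_k(y)\})$ and $Z_k=\max_{Y_+}|g_k-H_++b|$. The uniformity of $v_n$ gives

$$E_n\zeta_n=H_+(y)-b-E_ne_n-g_k(y)+O(R^{-1}),$$

$$E_n\zeta_n^2\le W\{E_n|a_n-g_k(y)|+K/R\}\le KW(Z_k+s+1).$$

By Lemma A, the average of $\zeta_n-E_n\zeta_n$ over the run is at most $\eta(Z_k+s+1)$ in modulus, except with probability $2\exp(-K^{-1}\log^2N)$. Since $|Y_+|\le KRw$, this holds for all $y\in Y_+$ and all $r$ runs, except with probability $O(N^{-10})$.

Let $\bar b$ be the average of $b+E_ne_n=E_n(t_n-\theta_n)$ over the run. It does not depend on $y$. Moreover $|\bar b|\le4w\le w_+$, and $|\bar b-b|\le K(s+R^{-1})$ by (12). Since $H_+(y)-\bar b$ lies in the range of $\Pi$, we obtain

$$\max_{Y_+}|g_{k+1}-H_++\bar b|\le K/R+\eta(Z_k+s+1). \tag{14}$$

In particular $Z_{k+1}\le\eta Z_k+K(s+1)$. Now $Z_0\le3w_+$, and $\eta^{r-1}w_+\to0$ by the choice of $r$. Hence $Z_{r-1}\le K(s+1)$. Applying (14) to the last run, with $b_+=\bar b$, proves (13).

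(c) *The new constant.* We show that, for $s\le1$,

$$E(B_++b)^2\le K(s^2+R^{-2}+N^{-\nu}). \tag{15}$$

At a fourth instant, $y_n^*=M(v_n+b+e_n)+\xi^*$. The event $|v_n-k|\le1$ has conditional probability $2/W$, whatever the value of $e_n$. Given this event and the past, (12) and Chebyshev's inequality show that $|e_n|+|\xi^*|\le K$ with probability at least $3/4$. By (2), we can therefore choose $K_5$, and then $K_6$, so that the conditional probability of $y_n^*\ge-K_5$ is

- at least $3/4$ when $|k+b|\le1$;
- at most $1/4$ when $|k+b|\ge K_6$.

By Lemma A, $T(k)$ exceeds $\lfloor N/2\rfloor/W$ in the first case and falls below it in the second, except with probability $2\exp\{-N/(KW)\}$ for each $k$. Some admissible $k$ belongs to the first case. So $|k^*+b|<K_6$ outside an event of probability $O(N^{-10})$, whose contribution to (15) is negligible.

Suppose that $|k^*+b|<K_6$. Put $z_i=B^{(i)}+b$, so that $|z_i|\le2K_6$. Given the past and $e_n$, the mean of $\gamma_i$ is

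$$h^{-1}\int\psi(u)M(z_i+e_n+hu)\,du=M'(z_i+e_n)+O(h^{\beta-1}).$$

By (2), $zM'(z+e)\le-K_0z^2+K_1|z||e|$. Put $\epsilon^2=s^2+R^{-2}+h^{2\beta-2}$. Using both bounds in (12) and $|M(u)|\le K(1+u^2)$, we get

$$2z_iE_n\gamma_i\le-K_0z_i^2+K\epsilon^2,\qquad E_n\gamma_i^2\le KWh^{-3}.$$

The range of $\Pi^*$ contains $-b$, so (8) yields

$$Ez_{i+1}^2\le\frac{i-1}{i+1}Ez_i^2+\frac{K\epsilon^2}{i+1}+\frac{KWh^{-3}}{(i+1)^2}.$$

Multiply by $i(i+1)$ and sum. The last value has mean square at most $K\{\epsilon^2+W/(Nh^3)\}$. Since $W/(Nh^3)=h^{2\beta-2}\le KN^{-\nu}$, this proves (15).

(d) *Conclusion.* Over blocks $J-r-1,\dots,J$, the quantities $N,w,R,\eta$ change by bounded factors. Start with a $(0,5w)$-accurate table and apply (13) $r$ times. Outside a negligible event, the table of block $J-1$ is $(b,s)$-accurate with
$$s\le K(R^{-1}+\eta)\le1.$$
Apply (13) and (15) to that block. In block $J$ we have

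$$\hat\theta_n-\theta_n=e_n+(b_+-b)+(B_++b),$$

where $e_n$ obeys (12) with $s_+$ in place of $s$. The mean square is thus at most $K(R^{-2}+\eta^2+N^{-\nu})$. Since $\nu<1-\kappa$, the term $\eta^2$ may be dropped, and (10) follows. ∎

**4. Lower bounds.** Neither term of (10) can be improved.

**Theorem 2.** *Let $d=1$, $\delta_n=Dn^\kappa$, $0<\kappa<1$. Let $m$ be fixed and the errors normal. For every procedure,*

$$\sup E(\hat\theta_n-\theta_n)^2\ge K^{-1}n^{-\nu}, \tag{16}$$

*the supremum being over $\mathcal M$ and all paths. If the procedure satisfies (9) uniformly, then $\rho\ge\kappa$, and the supremum is also at least $cn^{-2\rho}$, where $c>0$ depends on the constant in (9).*

PROOF. We give the first construction for general $d$, for use in Section 5. Put $\bar K=(K_0+K_1)/2$ and $F_0(u)=-\bar K|u|^2/2$. Suppose that $F_1(\cdot+b)\in\mathcal M$, where $|b|\le\delta_1/3$. Let $\tau_k$ be independent random vectors with $|\tau_k|\le\delta_k/3$. Consider, for $k\ge1$, the hypotheses

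$$M=F_0,\quad\theta_k=\tau_k;\qquad\qquad M=F_1(\cdot+b),\quad\theta_k=\tau_k+b. \tag{17}$$

Both are mixtures of paths satisfying (3). Under hypothesis $i$, the regression function at time $k$ is $F_i(x-\tau_k)$. Anyone given the observations and $\tau_n$ can test the hypotheses by asking whether $\hat\theta_n-\tau_n$ is nearer to $0$ or to $b$. By Lemma B,

$$\sum_{i=0,1}P_i(|\hat\theta_n-\theta_n|\ge|b|/2)\ge A_n^2/2, \tag{18}$$

where $A_n$ is the affinity of the two joint laws of $\tau_n$ and the record up to time $n$.

Let $\varphi$ be smooth, vanish outside the unit ball, and equal the first coordinate for $|u|\le\frac12$. For $0<h\le1$, take

$$F_1(u)=F_0(u)+\varepsilon h^\beta\varphi(u/h).$$

For a small $\varepsilon$, independent of $h$, the eigenvalues of $-\nabla^2F_1$ lie in $[K_0,K_1]$. The maximum is at a point $b$ with $|b|=\varepsilon h^{\beta-1}/\bar K\le\delta_1/3$, and $F_1(\cdot+b)\in\mathcal M$.

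Let $\tau_k$ be uniform on the ball of radius $\delta_k/3$. It is independent of the points chosen at time $k$, so each of them falls within $h$ of $\tau_k$ with probability at most $(3h/\delta_k)^d$. Only such points distinguish the hypotheses, and each contributes at most $Kh^{2\beta}$ to the divergence. This holds even if all of $\tau_1,\dots,\tau_n$ are included in the record. Therefore

$$A_n^2\ge\exp\Big\{-Kh^{2\beta+d}\sum_{k\le n}\delta_k^{-d}\Big\}. \tag{19}$$

With $d=1$ and $h^{2\beta+1}=n^{\kappa-1}$, relations (18) and (19) give (16).

For the remaining assertions take $M=F_0$, $\theta_k=0$ for $k\ne n$, and $\theta_n\in\{0,t\}$. The points chosen at time $n$ have the same law in both cases. With $t=\delta_n$, condition (9) forces $\delta_n=O(n^\rho)$, so $\rho\ge\kappa$. With $t=\delta_1n^{-\rho}$, the divergence is

$$\frac{\bar K^2t^2}{2\sigma^2}\sum_xE(x-t/2)^2,$$

the sum being over the points used at time $n$. This is bounded by (9), and Lemma B completes the proof. ∎

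**Corollary 1.** *Under the assumptions of Theorem 1 with $\beta=3$, the minimax mean square error among procedures satisfying (9) has the order $n^{-2\rho}+n^{-4(1-\kappa)/7}$. For $\kappa\ge2/9$, the least possible value $\rho=\kappa$ already gives the best order attainable by any procedure.*

For comparison, the best bound supplied by [6, Theorem 3] for a general linear trend is $O(n^{-1/2})$. Corollary 1 gives the same order for arbitrary jumps of size $n^{1/8}$, at the price of observing at distance $n^{1/4}$.

Dupač's recursion (32) cannot achieve convergence here, whatever its constants $a_n,c_n$. For $M(u)=-\mu u^2/2$ it gives, in his notation,

$$Ex_{n+1}-\theta_{n+1}=(1-2\mu a_n)(Ex_n^*-\theta_{n+1}).$$

For one of $\mu=K_0,K_1$, the first factor has modulus at least $(K_1-K_0)/(K_1+K_0)$. For one of $\theta_{n+1}=\theta_n\pm\delta_{n+1}$, the second has modulus at least $\delta_{n+1}$.

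There is also no Robbins-Monro analogue of Theorem 1. If the regression function is $x-\theta_n$ and the errors are normal, changing $\theta_n$ alone by $\delta_1$ produces a bounded divergence, wherever one observes. So noisy values of the derivative do not suffice, although noisy values of the function do.

**5. A necessary and sufficient condition.** We return to general $d$, $m$ and $\delta_n$. Say that the maximum *can be followed* if some procedure has $\hat\theta_n-\theta_n\to0$ in probability for every $M\in\mathcal M$ and every path.

**Theorem 3.** *Let the errors be normal, the points of observation unrestricted, and $\delta_n$ positive and nondecreasing.*

(i) *If $m<d$, the maximum cannot be followed.*

(ii) *If $m\ge\max(d,2)$, it can be followed if and only if $\sum\delta_n^{-d}=\infty$.*

(iii) *If $m=d=1$, it can be followed if and only if $\sum\delta_n^{-3}=\infty$.*

*When it can be followed, the convergence can be made uniform in $M$ and in the path.*

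PROOF OF NECESSITY. By dominated convergence, a procedure that follows every path also follows a randomly drawn path. It suffices to exclude the latter.

(i) Take $M=F_0$ and let the $\theta_n$ be independent and uniform on the ball about $0$ of radius $\delta_1/2$. Use this radius as the unit of length. Condition on the past and on the points chosen at time $n$. These points lie in an affine subspace of dimension $d-2$, and rotation of $\theta_n$ about it does not change the law of the observations. Given the observations and the circle described by this rotation, $\theta_n$ is therefore uniform on the part of the circle inside the ball.

That part has length at least 1 whenever $|\theta_n|\le\frac12$ and $\theta_n$ is at distance at least $\frac14$ from the subspace. The set of such positions contains a ball of radius $\frac18$. A ball of radius $1/(4\pi)$ meets any circle in length at most $\frac12$. Hence, for every $n$,
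$$P\{|\hat\theta_n-\theta_n|>1/(4\pi)\}\ge\tfrac12\,8^{-d}.$$

(ii) If $\sum\delta_n^{-d}<\infty$, apply (18) and (19) with $h=1$.

(iii) Let $g=\varepsilon\varphi_0$, where $\varphi_0$ is smooth, even, supported in $(-1,1)$, and $\varphi_0(0)=1$. For small $\varepsilon$, define $F_1$ by

$$F_1(v+g(v))=F_0(v).$$

Thus each level interval of $F_0$ is displaced without change of length. The difference $F_1-F_0$ is supported in $[-1,1]$ and tends to zero with its first $\beta$ derivatives as $\varepsilon\to0$. So (17) applies with a small $b=\varepsilon$. Let $\tau_k$ have density $\delta_k^{-1}\phi^2(t/\delta_k)$, where $\phi\ge0$ is Lipschitz, is supported in $[-\frac13,\frac13]$, and has $\int\phi^2=1$.

Fix the point $x$ used at time $k$, and let $f$ be the density of $x-\tau_k$. Under either hypothesis, the observation is $F_0(S)$ plus an independent error, with $S\ge0$. Since $g'$ is odd, the two densities of $S$ are

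$$f(s)+f(-s)\qquad\text{and}\qquad (1+g'(s))f(s+g(s))+(1-g'(s))f(-s+g(s)).$$

They agree for $s\ge1$. For $s<1$, both lie between twice the minimum and twice the maximum of $f$ on $[-1,1]$. The oscillation of $f^{1/2}$ on that interval is at most $K\delta_k^{-3/2}$. The squared Hellinger distance of the two densities is therefore at most $K\delta_k^{-3}$. Consequently the two laws of the observation have affinity at least $1-K\delta_k^{-3}$, for every $x$.

This affinity is also at least $c=\exp\{-\sup|F_1-F_0|^2/(8\sigma^2)\}$, even if $\tau_k$ is revealed. The $\tau_k$ are independent, so integrating successively from time $n$ backwards gives

$$A_n\ge c\prod_{k<n}\max(c,\ 1-K\delta_k^{-3}).$$

If $\sum\delta_k^{-3}<\infty$, this stays away from zero, and (18) applies. ∎

For sufficiency we first show that a certain weighted mean of past positions can be determined, while an observation is kept free at each instant entering the mean.

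**Lemma 2.** *Let the errors be normal, and let the series in case (ii) or (iii) diverge. For every starting time and every $\varepsilon>0$ there is a design, of non-random finite duration, which produces weights $\alpha_n$ and a point $z$ such that*

$$\sum\alpha_n=1,\qquad\sum|\alpha_n|\le3,\qquad P\Big(\Big|\sum\alpha_n\theta_n-z\Big|>\varepsilon\Big)\le\varepsilon$$

*for all $M\in\mathcal M$ and all paths. The weight $\alpha_n$ vanishes unless the design leaves an observation unused at time $n$.*

PROOF. Run the rough method with $q=|\Gamma|+1$. Let $\Delta_i$ be the greater of a constant $\Delta\ge\Delta_*$ and the last $\delta_n$ of cycle $i$. We work with the last instant of each cycle. Let $p^{(i)}+J_i$ be the position of the maximum at that instant, and put $w_i=8K_3\Delta_i$. By (4), for $i\ge i_0$,

$$E|J_i|^2\le Kw_i^2,\qquad P(|J_i|>w_i/2)\le Kw_i^{-4}. \tag{20}$$

Sums run over $i_0<i\le i_1$ unless stated otherwise, and $S_k=\sum w_i^{-k}$. Since $\delta_n$ is monotone, $S_d\to\infty$ in case (ii) and $S_3\to\infty$ in case (iii), as $i_1\to\infty$. We shall choose a number $\lambda$ large, then $\Delta$ large, and then $i_1$ large. Constants depending on $\lambda$ are written $K_\lambda$.

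Put $f_\lambda=e^{\lambda M}/\int e^{\lambda M}$. By (2),

$$f_\lambda(u)\le K\lambda^{d/2}e^{-\lambda K_0|u|^2/2},\qquad\int|u|f_\lambda(u)\,du\le K\lambda^{-1/2}. \tag{21}$$

Let $U_i$ be uniform on the cube $C_i=[-w_i,w_i]^d$, and let $y_i$ be an observation at $p^{(i)}+U_i$. Put

$$\Omega_i=2^de^{\lambda y_i}\Big/\Big(e^{\lambda^2\sigma^2/2}\int e^{\lambda M}\Big).$$

The unknown denominator will cancel from the weights and from $z$. Given the past, and for any $g$ of at most linear growth,

$$E[\Omega_i\,g(U_i-J_i)]=w_i^{-d}\int_{C_i-J_i}gf_\lambda,\qquad E\Omega_i^2\le K_\lambda w_i^{-d}. \tag{22}$$

By (20) and (21), the expected mass of $f_\lambda$ outside $C_i-J_i$ is at most $K_\lambda w_i^{-2}$. Put $\bar\Omega=S_d^{-1}\sum\Omega_i$. Separating the conditional means from the martingale differences, we obtain

$$E|\bar\Omega-1|\le K_\lambda(S_d^{-1/2}+S_{d+2}/S_d). \tag{23}$$

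Here $S_{d+2}/S_d\le\Delta^{-2}$, so the right side can be made arbitrarily small.

*Case* (ii). Give cycle $i$ the weight $\alpha_i=\Omega_i/\sum\Omega_k$, and put $z=\sum\alpha_i(p^{(i)}+U_i)$. The error in question is at most
$$\bar\Omega^{-1}S_d^{-1}\sum\Omega_i|U_i-J_i|.$$
By (21) and (22), the factor multiplying $\bar\Omega^{-1}$ has mean at most $K\lambda^{-1/2}$. With (23), this proves the assertion. Only one of the $m\ge2$ observations has been used at each instant.

*Case* (iii). Leave the last instant of cycle $i_0$ unused. In each later cycle toss a fair coin $\chi_i\in\{0,1\}$, and observe $y_i$ only if $\chi_i=1$. Replace $\Omega_i$ by $2\chi_i\Omega_i$, which preserves (22) and (23). Put

$$a_i=w_i^{-3}/S_3,\qquad \bar J=\sum a_iJ_i,\qquad A=\sum a_iw_i\Omega_iU_i,\qquad \mu=\int uf_\lambda(u)\,du.$$

By (22), the conditional mean of $w_i\Omega_iU_i$ is $\int_{C_i-J_i}(u+J_i)f_\lambda(u)\,du$. By (20), (21) and the Schwarz inequality, its expected distance from $J_i+\mu$ is at most $K_\lambda/w_i$. The conditional second moment of $w_i\Omega_iU_i$ is at most $K_\lambda w_i^3$. Since $\sum a_i^2w_i^3=1/S_3$,

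$$E|A-\bar J-\mu|\le K_\lambda(S_3^{-1/2}+\Delta^{-1}). \tag{24}$$

The mean $\bar J$ may be large, so division by $\bar\Omega$ needs care. We have $E|\bar J|\le KS_2/S_3$. Using (23), $S_2^2\le S_1S_3$ and $S_2/S_1\le\Delta^{-1}$, we get

$$\big(E|\bar J(\bar\Omega-1)|^{1/2}\big)^2\le E|\bar J|\;E|\bar\Omega-1|\le K_\lambda(S_3^{-1/2}+\Delta^{-1}). \tag{25}$$

Since

$$A/\bar\Omega-\bar J-\mu=\bar\Omega^{-1}\{A-\bar J-\mu-(\bar J+\mu)(\bar\Omega-1)\}$$

and $|\mu|\le K\lambda^{-1/2}$, relations (23)–(25) show that $A/\bar\Omega-\bar J$ can be made arbitrarily small in probability.

Finally put $\alpha_i=2(1-\chi_i)a_i$ for $i>i_0$, and $\alpha_{i_0}=1-\sum\alpha_i$. These weights fall on unused instants, and their moduli have sum at most 3. Moreover

$$\sum_{i\ge i_0}\alpha_iJ_i-\bar J=\sum(1-2\chi_i)a_i(J_i-J_{i_0}).$$

This is a martingale sum with mean square at most $K\sum a_i^2w_i^2\le K/S_3$. Hence $z=\sum_{i\ge i_0}\alpha_ip^{(i)}+A/\bar\Omega$ has the required property. ∎

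PROOF OF SUFFICIENCY. We first note that $M$ is nearly linear far from its maximum. On a segment of length $T\ge1$ issuing from $u$, the Taylor polynomial of degree $\beta-2$ of a component of $\nabla M$ is bounded by $K(|u|+T^{\beta-1})$. Its derivative at $u$ is therefore at most $K(|u|+T^{\beta-1})/T$. As $T$ is arbitrary, $\nabla^2M(u)=o(|u|)$ for $|u|\to\infty$, uniformly on $\mathcal M$.

For $e\in\Gamma$, put $c_e=M(Re)/R$ and $\gamma_e=\nabla M(Re)/R$. An observation at $Re+x$ at time $n$, divided by $R$, equals

$$c_e+\langle\gamma_e,x-\theta_n\rangle+o_P(1)\qquad(R\to\infty), \tag{26}$$

uniformly in $M$, in the path, and in bounded $x$ and $n$. For $x=0$, call this quantity the *reading* $r_{e,n}$.

By (2) and the choice of $\Gamma$, we have $|\gamma_e|\le K_1$, and each unit vector $v$ has $\langle\gamma_e,v\rangle\le-K_0/2$ for some $e\in\Gamma$. Taking $v$ successively orthogonal to the vectors already selected, we find $d$ of the $\gamma_e$ whose determinant has modulus at least $(K_0/2)^d$.

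An *experiment of accuracy $\varepsilon$* consists of two operations for each $e\in\Gamma$ in turn.

1. At $d+1$ instants, observe at $Re$ and at its translates by $T$ along the coordinate axes. The difference quotients, divided by $R$, form $\hat\gamma_e$. If $|\theta_n|\le\Theta$ at these instants, (26) gives $|\hat\gamma_e-\gamma_e|\le K\Theta/T+o_P(1)$.

2. Run the design of Lemma 2, take a reading $r_{e,n}$ whenever an observation is unused, and put $\hat c_e=\sum\alpha_nr_{e,n}+\langle\hat\gamma_e,z\rangle$.

The duration of an experiment does not depend on $R$ or $T$. We can therefore divide time beforehand into stages, stage $j$ consisting of $j$ consecutive intervals, each long enough for an experiment of accuracy $1/j$. In stage $j$ the experiment is performed in just one of these intervals, chosen uniformly at random.

Let $\Theta_j$ be the bound on $|\theta_n|$ given by (3) up to the end of stage $j+1$. Choose $T_j$, and then $R_j$, so large that the following holds with probability at least $1-1/j$:

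- all readings taken with $R_j$ in stages $j$ and $j+1$ are within $1/j$ of $c_e-\langle\gamma_e,\theta_n\rangle$;
- $|\hat\gamma_e-\gamma_e|\le j^{-1}(1+\Theta_j)^{-1}$ for all $e$.

When the design of Lemma 2 succeeds, $|z|\le3\Theta_j+1$. Hence $|\hat c_e-c_e|\le K/j$ for all $e$, except with probability $K/j$.

In stage $j+1$, outside that stage's own experiment, use $d$ directions $e$ that maximize the modulus of the determinant of the $\hat\gamma_e$. Take their readings with $R_j$ simultaneously, which is possible because $m\ge d$. Define $\hat\theta_n$ by the $d$ equations

$$\langle\hat\gamma_e,\hat\theta_n\rangle=\hat c_e-r_{e,n}.$$

During the experiment, or if the system is singular, put $\hat\theta_n=0$.

Outside the exceptional events, and for large $j$, the matrix has a bounded inverse and $|\langle\hat\gamma_e,\hat\theta_n-\theta_n\rangle|\le K/j$. A given instant of stage $j+1$ belongs to the experiment with probability at most $1/(j+1)$. Thus, throughout that stage,
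$$P(|\hat\theta_n-\theta_n|>K/j)\le K/j,$$
uniformly in $M$ and in the path. ∎

**Corollary 2.** *Under the assumptions of Theorem 3, let $\delta_n=Dn^\kappa$ with $\kappa\ge0$. In dimension one, the maximum can be followed with two observations per instant if and only if $\kappa\le1$, and with one observation if and only if $\kappa\le\frac13$. In dimension $d$, with $2d$ observations per instant, it can be followed if and only if $\kappa\le1/d$.*
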